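# Learning Functions of k Threshold Functions under Smooth Distributions in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

A distribution on the Boolean cube is $p$-smooth if flipping one bit changes the probability of a vector by a factor of at most $1/p$. We show that any Boolean function of $k$ threshold functions, with unrestricted weights, can be learned from random examples under every $p$-smooth distribution in time $n^{O(\Delta)}$, where $\Delta=k^2\log(2k)\cdot p^{-1}\log(2k/\varepsilon)\cdot\log n$. Even for constant $k$, $p$, and $\varepsilon$, the best earlier bound that we know for these distributions is the distribution-free bound $2^{\tilde O(\sqrt n)}$. The key fact is that the maximum-margin representation of a threshold function is anti-concentrated under all smooth distributions at once. Our bound for this is optimal up to constants in the exponents. We also show that proper learning remains NP-hard, and that extending the result to Santha–Vazirani sources would solve the distribution-free problem in quasi-polynomial time.

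## 1. INTRODUCTION

A composition $g(f_1,\dots,f_k)$ of simple functions can be much harder to learn than its parts, because the examples do not show the values of the $f_i$. Sakai, Takimoto, and Maruoka (1999) introduced smooth distributions and proved that, under them, such compositions are properly learnable in polynomial time when $k$ is constant and the $f_i$ are terms. In this paper we ask whether smoothness still helps when the terms are replaced by arbitrary threshold functions.

Smooth distributions, called locally smooth by Awasthi *et al.* (2013), form a large class. It is closed under mixtures. It contains every distribution whose bits have been flipped independently at a constant rate, and every Ising model of bounded degree and bounded parameters, at any temperature.

Klivans *et al.* (2004) learned functions of $k$ threshold functions under the uniform distribution in time $n^{O(k^2/\varepsilon^2)}$. Their method of low-degree approximation has been carried over to product distributions (Blais *et al.*, 2010) and to graphical models with mixing properties (Chandrasekaran *et al.*, 2026). General smooth distributions have neither independence nor mixing. For arbitrary distributions, Klivans *et al.* (2004) obtained time $n^{O(k^2\log W)}$ when the integer weights sum to at most $W$, and Klivans and Servedio (2008) treated examples with a guaranteed margin. In general, however, $W$ is exponential in $n$. With no assumption on the weights, the best bound known to us is $2^{\tilde O(\sqrt n)}$ for constant $k$, due to Alman *et al.* (2026).

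Our main result, Theorem 1, is that smoothness alone brings the time down to quasi-polynomial. This remains so when $k$, $1/p$, and $\log(1/\varepsilon)$ are all polylogarithmic in $n$. Unlike the algorithm for terms, ours is neither proper nor polynomial. Section 5 shows that proper learning is NP-hard, and that polynomial time would give a polynomial-time distribution-free algorithm for polynomial weights.

The algorithm rests on two lemmas, the Margin Lemma (Lemma 3) and the Damping Lemma (Lemma 4). We first illustrate them by an example. Split the $n$ variables into two halves, and let $y_1,y_2$ be the numbers of ones in the halves, each reduced by $n/4$. Consider the threshold function given by the sign of

$$\ell=y_1+\eta\,(y_2-\tfrac12),\qquad \eta=2^{-n}.$$

Under the uniform distribution the tie $y_1=0$ is rare. Under the $\frac12$-smooth distribution proportional to $2^{-|y_1|}$, it has probability at least $1/3$. Thus bounds of Littlewood–Offord type fail, and $\ell$ is exponentially small on a third of the examples.

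The fault lies with the representation, since $\eta$ can be doubled repeatedly, up to about $1/n$, without changing the function. The Margin Lemma shows that this repair is always available. If a form is very small with noticeable probability, then a multiple of it is an integer form plus a small remainder, and the remainder can be doubled. A form of maximum margin admits no such improvement, so it is rarely very small.

This does not yet give an algorithm. Rounding the weights yields a low-degree polynomial with the correct sign on most vectors, but finding a consistent polynomial by linear programming requires it to be correct on the whole sample. Lowering the error raises the degree, and the sample size then grows faster than the error falls. The Damping Lemma removes the circularity. It gives a polynomial that is large and correct where all margins are good, and at most 1 in absolute value wherever it is wrong. The exceptional examples then have bounded cost in a linear program.

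Several ingredients come from earlier work. Diakonikolas and Servedio (2013) chose an extremal representation to obtain anti-concentration under the uniform distribution; see also De *et al.* (2014). Maximal dissociated sets of weights are a device of inverse Littlewood–Offord theory (Tao and Vu, 2009). Splitting a form by simultaneous Diophantine approximation is due to Frank and Tardos (1987). The polynomial of Lemma 4 adds a damping factor to the construction of Newman (1964), as used by Beigel *et al.* (1995) and Klivans *et al.* (2004). The analysis of the linear program follows the pattern of Kalai *et al.* (2008).

## 2. PRELIMINARIES

Let $\Sigma=\{0,1\}$ and $n\ge2$. The $i$th component of $v\in\Sigma^n$ is $v^{(i)}$. For a condition $C$, $[C]$ is 1 if $C$ holds and 0 otherwise. A *form* is a real affine function

$$\ell(v)=a_0+\sum_{i=1}^n a_iv^{(i)},\qquad\text{with norm}\quad \|\ell\|=\sum_{i=0}^n|a_i|.$$

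Note that $|\ell(v)|\le\|\ell\|$ on $\Sigma^n$. The form *represents* $h:\Sigma^n\to\Sigma$ if $(2h(v)-1)\ell(v)>0$ for all $v$, and $h$ is then a *threshold function*. Every function $[\ell>0]$ is a threshold function, as one sees by decreasing $a_0$ slightly.

Let $\mathscr L_n$ be the class of threshold functions of $n$ variables, and $\mathscr G_k$ the class of all Boolean functions of $k$ variables. The target class is

$$\mathscr G_k\circ\mathscr L_n^k=\{g(h_1,\dots,h_k)\mid g\in\mathscr G_k,\ h_1,\dots,h_k\in\mathscr L_n\}.$$

**DEFINITION 1.** The *margin* of $h\in\mathscr L_n$ is

$$\mu(h)=\max_{\|\ell\|=1}\ \min_{v\in\Sigma^n}\,(2h(v)-1)\ell(v).$$

A form attaining the maximum is an *optimal form* of $h$.

The maximum exists by compactness and is positive. An optimal form does not depend on any distribution.

**DEFINITION 2** (Sakai *et al.*, 1999). Let $0<p\le1$. A distribution $D$ on $\Sigma^n$ is *$p$-smooth* if $D(v')\ge pD(v)$ whenever $v$ and $v'$ differ in exactly one component.

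We use the PAC model with a single source of examples. The learner is given $n,k,p,\varepsilon,\delta$ and independent examples $(v,f(v))$, where $v$ is drawn from an unknown $p$-smooth $D$. With probability at least $1-\delta$, it must output a hypothesis whose error under $D$ is at most $\varepsilon$.

The *loss* of a real polynomial $P$ at $v$ is

$$\operatorname{loss}(P,v)=\max\{0,\ 1-(2f(v)-1)P(v)\}.$$

The loss is at least 1 wherever the hypothesis $[P>0]$ is wrong.

We need two standard facts.

**LEMMA 1** (Dirichlet). *For real numbers $\alpha_1,\dots,\alpha_d$ and a positive integer $B$, there is an integer $1\le Q\le B^d$ such that every $Q\alpha_i$ is within $1/B$ of an integer.*

**LEMMA 2** (see Anthony and Bartlett, 1999). *There is a constant $C\ge32$ with the following property. Let $V$ be an $N$-dimensional space of real functions, and draw $m\ge C(N+\ln(2/\delta))/\varepsilon^2$ examples. With probability at least $1-\delta/2$, for every $P\in V$ the true and empirical errors of $[P>0]$ differ by at most $\varepsilon/2$.*

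## 3. LEARNING ALGORITHM

For a positive integer $t$, put

$$\gamma_t=(20nt)^{-t}.$$

The first lemma is purely combinatorial.

**LEMMA 3** (Margin Lemma). *Let $\ell$ be an optimal form of $h\in\mathscr L_n$, let $t\ge1$, and put $S=\{v\in\Sigma^n\mid|\ell(v)|<\gamma_t\}$. If $S$ is nonempty, then there is a set $I\subseteq\{1,\dots,n\}$ of size $t$ such that no two distinct vectors of $S$ agree outside $I$.*

*Proof.* Write $B=20nt$, $\gamma=B^{-t}$, and $\mu=\mu(h)$, and let $a_0,\dots,a_n$ be the coefficients of $\ell$. Fix $v_*\in S$. Then $\mu\le|\ell(v_*)|<\gamma$.

Call $I\subseteq\{1,\dots,n\}$ *separated* if

$$\Big|\sum_{i\in I}\sigma_ia_i\Big|\ge2\gamma\qquad\text{for every nonzero }\sigma\in\{-1,0,1\}^I.$$

The empty set is separated, and so is every subset of a separated set. If two distinct vectors agree outside a separated set, then their values under $\ell$ differ by at least $2\gamma$, so they cannot both lie in $S$. It therefore suffices to find a separated set of size $t$. We assume that there is none and construct a form better than $\ell$.

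Let $I$ be a maximal separated set, so that $|I|\le t-1$. For $j\notin I$, the set $I\cup\{j\}$ is not separated, and any $\sigma$ witnessing this has $\sigma_j\ne0$. Hence $a_j$ is within $2\gamma$ of a $\{-1,0,1\}$-combination of the $a_i$ with $i\in I$. The same holds trivially for $j\in I$.

By Lemma 1, there is an integer $1\le Q\le B^{t-1}$ such that $Qa_i$ is within $1/B$ of an integer for all $i\in I$. Note that $Q\gamma\le1/B$. For $1\le j\le n$, the integer $A_j$ nearest to $Qa_j$ therefore satisfies

$$|Qa_j-A_j|\le\frac{t-1}B+2Q\gamma\le\frac{2t}B=\frac1{10n}.$$

Define the forms

$$A(v)=\sum_{j=1}^nA_j\big(v^{(j)}-v_*^{(j)}\big),\qquad \rho=Q\ell-A.$$

The form $A$ takes integer values on $\Sigma^n$. The nonconstant coefficients of $\rho$ have absolute sum at most $1/10$. Since $|\rho(v_*)|=Q|\ell(v_*)|\le1/20$, its constant coefficient is at most $1/20+1/10$ in absolute value. Thus $\|\rho\|\le1/4$.

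Now put $\ell'=A+2\rho=Q\ell+\rho$, and consider any $v\in\Sigma^n$.

- If $A(v)=0$, then $\ell'(v)=2Q\ell(v)$.
- If $A(v)\ne0$, then $|A(v)|\ge1$. Both $Q\ell(v)=A(v)+\rho(v)$ and $\ell'(v)$ have the sign of $A(v)$, and $|\ell'(v)|\ge1/2>2Q\mu$.

In both cases $(2h(v)-1)\ell'(v)\ge2Q\mu$. But $\|\ell'\|\le Q+1/4<2Q$, so $\ell'/\|\ell'\|$ contradicts the definition of $\mu$. ∎

There is no set $I$ of size $n+1$. Taking $t=n+1$, we obtain

$$\mu(h)\ge\gamma_{n+1}=2^{-O(n\log n)}\qquad\text{for every }h\in\mathscr L_n.\tag{1}$$

Up to the constant in the exponent, this is the classical weight bound of Muroga *et al.* (1961).

The second lemma turns large margins into small loss, without any assumption on the vectors of small margin.

**LEMMA 4** (Damping Lemma). *Let $f=g(h_1,\dots,h_k)$, where $h_i$ is represented by a form $\ell_i$ of norm 1. Let $b$ be a positive integer and $q=\lceil\log_9(3k)\rceil$. There is a polynomial $P$ of degree at most $4kq(2kb+1)$ such that, for every $v\in\Sigma^n$:*

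(i) *$\operatorname{loss}(P,v)\le2$;*

(ii) *$\operatorname{loss}(P,v)=0$ if $|\ell_i(v)|\ge2^{-b}$ for all $i$.*

*Proof.* Put $\gamma=2^{-b}$, $J=2kb$, and $E=2q(J+1)$, so that $2^{-J}=\gamma^{2k}$. Define

$$\varphi(z)=\prod_{j=0}^{J}\left(\frac z\gamma\cdot\frac{z+2^{-j}}{\gamma+2^{-j}}\right)^{2q}.$$

This is a nonnegative polynomial of degree $2E$. For $0<z\le1$ it has the following properties.

(a) $\varphi(-z)\le\varphi(z)\le\gamma^{-2E}$. Indeed, $|2^{-j}-z|\le2^{-j}+z$, and each of the two fractions is at most $1/\gamma$.

(b) If $z\ge\gamma$, then $\varphi(z)\ge1$, since both fractions are at least 1.

(c) If $z\ge\gamma^{2k}$, then $\varphi(-z)\le\varphi(z)/(3k)$. Indeed, some $0\le j\le J$ has $2^{-j}\le z\le2\cdot2^{-j}$. For this $j$ we have $|2^{-j}-z|\le(2^{-j}+z)/3$, and $3^{-2q}\le1/(3k)$.

(d) If $z<\gamma^{2k}$, then $\varphi(z)\le\gamma^{(2k-1)E}$, since the first fraction is at most $\gamma^{2k-1}$ and the second is at most 1.

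Let

$$P(v)=2\sum_{w\in\Sigma^k}(2g(w)-1)\prod_{i=1}^k\varphi\big((2w^{(i)}-1)\,\ell_i(v)\big).$$

Its degree is at most $2kE=4kq(2kb+1)$. Fix $v$, and put $z_i=|\ell_i(v)|\in(0,1]$ and $w_*=(h_1(v),\dots,h_k(v))$. In the product indexed by $w$, the $i$th factor is $\varphi(z_i)$ if $w^{(i)}=w_*^{(i)}$, and $\varphi(-z_i)$ otherwise.

Suppose first that $z_i\ge\gamma^{2k}$ for all $i$. The product indexed by $w_*$ is $\Pi=\prod_i\varphi(z_i)$, and it enters with sign $2f(v)-1$. By (c), the other products sum to at most

$$\Big(\big(1+\tfrac1{3k}\big)^k-1\Big)\Pi\le(e^{1/3}-1)\Pi\le\Pi/2.$$

Hence $(2f(v)-1)P(v)\ge\Pi\ge0$, and the loss is at most 1. If moreover $z_i\ge\gamma$ for all $i$, then $\Pi\ge1$ by (b). This proves (ii).

Suppose next that $z_i<\gamma^{2k}$ for some $i$. By (a) and (d), each of the $2^k$ products is at most

$$\gamma^{(2k-1)E}\,\gamma^{-2(k-1)E}=\gamma^E\le2^{-E}.$$

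Since $E\ge k+1$, we have $|P(v)|\le1$, and the loss is at most 2. ∎

The algorithm is given in Fig. 1. It never computes $g$ or the optimal forms, which appear only in the analysis.

> **Algorithm FIT**$(n,k,p,\varepsilon,\delta)$
>
> 1. Set $t\leftarrow\min\{n+1,\ \lceil\ln(8k/\varepsilon)/\ln(1+p)\rceil\}$ and $b\leftarrow\lceil t\log_2(20nt)\rceil$.
> 2. Set $d\leftarrow4k\lceil\log_9(3k)\rceil(2kb+1)$ and $N\leftarrow\sum_{i\le d}\binom ni$.
> 3. Draw $m=\lceil C(N+\ln(2/\delta))/\varepsilon^2\rceil$ examples $(v_s,f(v_s))$.
> 4. By linear programming, find a multilinear polynomial $\hat P$ of degree at most $d$ and numbers $\xi_1,\dots,\xi_m$ that minimize $\sum_s\xi_s$, subject to $\xi_s\ge0$ and $\xi_s\ge1-(2f(v_s)-1)\hat P(v_s)$ for all $s$.
> 5. Output $[\hat P>0]$.

**FIG. 1.** Algorithm FIT.

## 4. CORRECTNESS

Smoothness is used only in the next lemma.

**LEMMA 5.** *Let $\ell$ be an optimal form of a threshold function. For every $t\ge1$ and every $p$-smooth distribution $D$,*

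$$D(\{v\mid|\ell(v)|<(20nt)^{-t}\})\le(1+p)^{-t}.$$

*Proof.* Let $S$ be the set in question. We may assume that it is nonempty and take $I$ from Lemma 3. For $v\in S$, let $K_v$ be the subcube of vectors that agree with $v$ outside $I$. These subcubes are pairwise disjoint. A vector at distance $j$ from $v$ has probability at least $p^jD(v)$, so

$$D(K_v)\ge\sum_{j=0}^t\binom tjp^jD(v)=(1+p)^tD(v).$$

Summing over $v\in S$ gives $1\ge(1+p)^tD(S)$. ∎

**LEMMA 6.** *With probability at least $1-\delta/2$, the optimum of the linear program in Algorithm FIT is at most $\varepsilon m/2$.*

*Proof.* Let $\ell_1,\dots,\ell_k$ be optimal forms of the threshold functions in the target, and let

$$U=\{v\mid|\ell_i(v)|<\gamma_t\text{ for some }i\}.$$

If $t=n+1$, then $U$ is empty by (1). Otherwise Lemma 5 gives $D(U)\le k(1+p)^{-t}\le\varepsilon/8$. By Hoeffding's inequality, the probability that more than $\varepsilon m/4$ examples fall in $U$ is at most $e^{-\varepsilon^2m/32}\le\delta/2$.

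Take $P$ from Lemma 4, made multilinear by means of $x_i^2=x_i$. Its degree is at most $d$. Since $2^{-b}\le\gamma_t$, its loss is 0 outside $U$ and at most 2 on $U$. Setting $\xi_s=\operatorname{loss}(P,v_s)$ thus gives a feasible solution of value at most $\varepsilon m/2$. ∎

**THEOREM 1.** *Algorithm FIT learns $\mathscr G_k\circ\mathscr L_n^k$ under every $p$-smooth distribution in time*

$$n^{O\left(k^2\log(2k)\,\cdot\,p^{-1}\log(2k/\varepsilon)\,\cdot\,\log n\right)}\cdot\operatorname{poly}(\log(2/\delta)).$$

*Proof.* Every example misclassified by $[\hat P>0]$ has $\xi_s\ge1$. By Lemma 6, the empirical error is at most $\varepsilon/2$ with probability at least $1-\delta/2$. By Lemma 2, the true error is then at most $\varepsilon$ with overall probability at least $1-\delta$.

The linear program has $N+m$ variables, $2m$ constraints, and all entries in $\{-1,0,1\}$. It is solved in time polynomial in $N$ and $m$, where $N\le(n+1)^d$. Since $\ln(1+p)\ge p/2$, we have $t=O(p^{-1}\log(2k/\varepsilon))$. Since $t\le n+1$, we have $b=O(t\log n)$. Finally $d=O(k^2\log(2k)\,b)$, and the powers of $1/\varepsilon$ are absorbed in the stated bound. ∎

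## 5. LIMITS OF THE RESULT

We first show that, for $p\le1/2$ and $t\le\sqrt n$, Lemma 5 can be improved only by constant factors in its exponents, whichever representation is chosen.

**LEMMA 7.** *Let $p\le1/2$, $t\ge1$, and $s=\lfloor n/(2t+2)\rfloor\ge1$. There are $h\in\mathscr L_n$ and a $p$-smooth $D$ such that every form $\ell$ of norm 1 representing $h$ satisfies*

$$D(\{v\mid|\ell(v)|\le s^{-t}\})\ge(1+p)^{-3t}.$$

*Proof.* Take $t+1$ disjoint blocks of $2s$ variables. Let $y_j$ be the number of ones in block $j$, minus $s$. Let $h=1$ exactly when some $y_j$ is nonzero and the first such is positive. This function is represented by $\sum_j(2s+1)^{t+1-j}y_j-\frac12$.

Let $D(v)$ be proportional to $p^{|y_1|+\dots+|y_t|}$. Then $D$ is $p$-smooth and the blocks are independent. Since the middle binomial coefficient is the largest, for $j\le t$ we have

$$D(y_j=0)\ge\frac1{1+2(p+p^2+\cdots)}=\frac{1-p}{1+p}\ge(1+p)^{-3}.$$

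It remains to show that $|\ell(v)|\le s^{-t}$ whenever $y_1=\dots=y_t=0$.

Every variable in a block can change $h$ from 0 to 1 by being set to 1, so its coefficient in $\ell$ is positive. Let $M_j$ be the sum of the coefficients in block $j$. Fix $j\le t$ and two positions $i,i'$ in block $j$. Choose a vector with $y_1=\dots=y_{j-1}=0$, with $y_j=1$, with ones at $i$ and $i'$, and with block $j+1$ all zero. There $h=1$. Clearing $i$ and $i'$ and filling block $j+1$ with ones makes $h=0$. Hence $a_i+a_{i'}>M_{j+1}$. Summing over $s$ disjoint pairs gives $M_j>sM_{j+1}$, and so $M_{t+1}\le s^{-t}$.

Now let $y_1=\dots=y_t=0$ at $v$. The value $\ell(v)$ lies between the values obtained by filling the last block with zeros and with ones. These two values have opposite signs and differ by $M_{t+1}$. ∎

The remaining results use reductions from distribution-free learning. Call a distribution a *$p$-source* (Santha and Vazirani, 1986) if each bit, conditioned on the *preceding* bits, takes either value with probability at least $p/(1+p)$. Smoothness is the same requirement with conditioning on *all other* bits, so every $p$-smooth distribution is a $p$-source. Both classes are closed under mixtures.

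Put $u=n+\lceil1/\varepsilon\rceil$. An *encoding of precision $\mu$* maps $z\in\Sigma^n$ and a random string $e$, in time polynomial in $u$, to a vector $v(z,e)\in\Sigma^{n'}$. It comes with fixed forms $\hat z_1,\dots,\hat z_n$ on $\Sigma^{n'}$. We require that, for every $z$, with probability $1-2^{-\Omega(u)}$ over $e$,

$$|\hat z_i(v(z,e))-z^{(i)}|<\mu\qquad\text{for all }i.\tag{2}$$

The first encoding below is a noisy version of the repetition of variables that Bary-Weisberg *et al.* (2016) used against local queries.

**LEMMA 8.** *Fix $0<p<1$ and a positive integer $c$.*

(i) *There is an encoding of precision $n^{-c}$ whose output is $p$-smooth for every distribution of $z$. For fixed $e$, each output bit is a literal of $z$, and whether (2) holds does not depend on $z$.*

(ii) *There is an encoding of precision $\gamma_{n+1}$ whose output is a $p$-source for every distribution of $z$.*

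*Proof.* Put $\theta=p/(1+p)<1/2$. Increasing $p$ slightly, we may assume that $\theta$ is a dyadic rational. By closure under mixtures, it suffices to consider a fixed $z$.

(i) Make $r=un^{2c}$ copies of each $z^{(i)}$, and flip every copy independently with probability $\theta$. The result is $p$-smooth. Put

$$\hat z_i=\frac{(\text{average of the copies of }z^{(i)})-\theta}{1-2\theta}.$$

If a fraction $\bar e_i$ of these copies was flipped, then $|\hat z_i-z^{(i)}|=|\bar e_i-\theta|/(1-2\theta)$ for either value of $z^{(i)}$. By Hoeffding's inequality, (2) fails with probability at most $2n\exp(-2(1-2\theta)^2u)$.

(ii) Encode each $z^{(i)}$ in turn by a walk $y$ on the real line, which starts at 0 and has $K$ phases of $r$ steps. In phase $j$, an output bit 1 adds $2^{-j}$ to $y$, and an output bit 0 subtracts $2^{-j}$. The step toward $z^{(i)}$ is taken with probability $1-\theta$. When $y=z^{(i)}$, we count the upward step as that step. The output is a $p$-source, and the final position $\hat z_i$ is a fixed form in the output bits.

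During phase $j$, the quantity $X=2^j|y-z^{(i)}|$ is a nonnegative integer. Put $\lambda=p^{-1/2}>1$ and $\kappa=2\sqrt p/(1+p)<1$, and let $X'$ be the value after one step. If $X\ge1$, then

$$\mathbf E[\lambda^{X'}\mid X]=\big((1-\theta)\lambda^{-1}+\theta\lambda\big)\lambda^X=\kappa\lambda^X.$$

If $X=0$, then $\lambda^{X'}=\lambda$. In both cases $\mathbf E[\lambda^{X'}\mid X]\le\kappa\lambda^X+\lambda$.

Choose $r=O(u)$ with $\kappa^r\lambda^{2u}\le1$. A phase that starts with $X\le2u$ then ends with $\mathbf E[\lambda^X]\le1+\lambda/(1-\kappa)$. By Markov's inequality it ends with $X\le u$, except with probability $O(\lambda^{-u})$, and in that case the next phase starts with $X\le2u$.

The first phase starts with $X\le2$. Therefore $|\hat z_i-z^{(i)}|\le u2^{-K}$ for all $i$, except with probability $O(nK\lambda^{-u})$. Take $K=O(n\log n+\log u)$ so that $u2^{-K}<\gamma_{n+1}$. ∎

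We also use Theorem 1.1 of Ghoshal and Saket (2019). For every constant $c$, given an explicit distribution of labeled vectors, it is NP-hard to distinguish the case that some 2-term DNF has error 0 from the case that every function of $c$ threshold functions has error at least $1/3$.

**THEOREM 2.** *Fix $0<p<1$, a positive integer $c$, and $g\in\mathscr G_k$.*

(i) *If $\{g\}\circ\mathscr L_n^k$ is learnable in polynomial time under $p$-smooth distributions, then its members whose threshold functions have margin at least $n^{-c}$ are learnable in polynomial time under all distributions.*

(ii) *If $\{g\}\circ\mathscr L_n^k$ is learnable in quasi-polynomial time under $p$-sources, then it is learnable in quasi-polynomial time under all distributions on $\Sigma^n$.*

(iii) *Unless NP has randomized quasi-polynomial time algorithms, no quasi-polynomial time algorithm learns the OR of two threshold functions under $p$-smooth distributions with hypotheses written as functions of $c$ threshold functions.*

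*Proof.* Let $f=g(h_1,\dots,h_k)$, where the $h_i$ have margins at least $\mu$ and optimal forms $\ell_i$. Take an encoding of precision $\mu$, write $\hat z=(\hat z_1,\dots,\hat z_n)$, and define

$$f^*(v)=g\big([\ell_1(\hat z(v))>0],\dots,[\ell_k(\hat z(v))>0]\big).$$

Then $f^*\in\{g\}\circ\mathscr L_{n'}^k$. Whenever (2) holds, $|\ell_i(\hat z)-\ell_i(z)|<\mu$ for all $i$, and hence $f^*(v(z,e))=f(z)$.

Convert each example $(z,f(z))$ to $(v(z,e),f(z))$ with a fresh $e$. Run the assumed learner on these examples with error $\varepsilon/8$ and failure probability $1/8$. We may assume that $u$ exceeds a suitable constant, by decreasing $\varepsilon$. The number of examples is at most quasi-polynomial in $u$, so all labels agree with $f^*$ with probability at least $7/8$. Thus, with probability at least $3/4$, the learner returns a hypothesis $H$ of error at most $\varepsilon/8$ for $f^*$.

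Draw one more $e$ and output $z\mapsto H(v(z,e))$. Its expected error is at most $\varepsilon/8+2^{-\Omega(u)}\le\varepsilon/4$, so its error is at most $\varepsilon$ with probability at least $3/4$. The overall success probability exceeds $1/2$, and it is amplified in the usual way by repetition and testing.

Part (i) now follows from Lemma 8(i). Part (ii) follows from Lemma 8(ii) and (1).

For (iii), note that a term is a threshold function of margin $\Omega(1/n)$. Apply the procedure above to an instance of Ghoshal and Saket, with $\varepsilon=1/4$ and the encoding of Lemma 8(i) of precision $n^{-2}$, stopping the learner at its time bound. For fixed $e$ the bits of $v(z,e)$ are literals of $z$, so the output is again a function of $c$ threshold functions. Compute its error and accept if this is at most $1/4$. In the first case we accept with probability greater than $1/2$, and in the second we never accept. ∎

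Finally, each of the factors $\log n$ and $p^{-1}\log(1/\varepsilon)$ is needed in the degree of a polynomial of small loss.

**LEMMA 9.** *In each of the following settings there are an AND $f$ of two threshold functions and a $p$-smooth distribution on $\Sigma^n$ with the stated property.*

(i) *For fixed $p<1$ and infinitely many $n$, expected loss below $1/2$ requires degree $\Omega(\log n)$.*

(ii) *For $n=\lfloor\ln(1/\varepsilon)/\ln(1+p)\rfloor$, expected loss below $\varepsilon$ requires degree $\Omega(n)$.*

*Proof.* Suppose that no polynomial of degree at most $d$ has the sign of $2f-1$ everywhere. By linear programming duality, some distribution $D_0$ satisfies $\mathbf E_{D_0}[(2f-1)P]=0$ for all $P$ of degree at most $d$. Every such $P$ has expected loss at least 1 under $D_0$.

For (i), let $f$ be the AND of two majorities on disjoint sets of variables, for which one can take $d=\Omega(\log n)$ (Sherstov, 2013a). Encode $D_0$ by Lemma 8(i), with $c=2$ and $u=O(n)$, and take the target $f^*$ from the proof of Theorem 2. Let $P$ be a polynomial of degree at most $d$ in the $n'=n^{O(1)}$ new variables. For each $e$ satisfying (2), $P(v(z,e))$ has degree at most $d$ in $z$, and $f^*(v(z,e))=f(z)$ for all $z$. Hence $P$ has expected loss at least $1-2^{-\Omega(n)}$.

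For (ii), let $f$ be an AND of two threshold functions for which $d=\Omega(n)$ (Sherstov, 2013b). Obtain $D$ from $D_0$ by flipping each bit independently with probability $p/(1+p)$. Then $D$ is $p$-smooth and $D\ge(1+p)^{-n}D_0\ge\varepsilon D_0$ pointwise. Every polynomial of degree at most $d$ therefore has expected loss at least $\varepsilon$. ∎

Lemma 9 concerns polynomials of small loss and is not a lower bound for all algorithms. We do not know whether the product of the two factors is necessary, or whether Theorem 1 extends to polynomial threshold functions of degree 2.
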